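# GENERALIZED PROXIMAL POINT ALGORITHMS WITH DEFINABLE OBJECTIVES: AN ARC CONDITION AND CONVERGENCE OF THE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chrétien and Hero proved, under a domination hypothesis, that the accumulation points of the proximal point algorithm with a general regularization $\Psi$ are stationary. We prove convergence of the whole sequence for objectives definable in an o-minimal structure. We assume that the iterates and their values are bounded, that the relaxation parameters stay away from zero, and that some power $\Psi^{1/p}$ majorizes a continuous metric and satisfies a finite length condition along definable arcs. The regularization may be degenerate, nonsmooth or infinite-valued, and the steps may be inexact. As an application, consider the EM algorithm with finitely many hidden values and densities definable in $\mathbb R_{\rm an,exp}$. Either the likelihood tends to infinity or the conditional distributions of the hidden data converge, with no compactness, identifiability or interiority assumption. We also prove a partial converse, and give a quartic polynomial regularization for which the iterates diverge.

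**Key words.** proximal point, o-minimal structures, EM algorithm, $\phi$-divergence, bundle methods

**AMS subject classifications.** 90C26, 90C30, 49J52, 03C64

## 1. Introduction.

We consider the problem

$$\min_{x\in X} f(x),\qquad X\subset\mathbb R^n, \tag{1.1}$$

where $f$ need not be convex or differentiable. Replacing the quadratic term of the proximal point algorithm [19] by a nonnegative function $\Psi$ that vanishes on the diagonal gives the iteration

$$x^{k+1}\in\operatorname{argmin}_{y\in X}\{f(y)+\lambda_k\Psi(x^k,y)\}. \tag{1.2}$$

Chrétien and Hero [7] studied (1.2) on $\mathbb R^n$. They took $f$ locally Lipschitz and inf-compact, $\Psi$ locally Lipschitz and positive off the diagonal, and $\lambda_k$ between two positive constants. Their Theorem 3.6 states that accumulation points are stationary if $f$ "subdifferentially dominates" the regularization. They obtain convergence of the sequence when $f$ is strictly convex near an accumulation point.

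The Kurdyka–Łojasiewicz inequality [15] has since replaced strict convexity for several regularizations. These include the quadratic one [1, 2], functions of quasi-distances comparable to the norm [3, 17], and Bregman distances whose kernel is strongly convex and has a locally Lipschitz gradient [5]. Chen, Fan and So [6] recently extended this approach to a much wider family of Bregman kernels. The usual scheme of proof bounds a subgradient of the objective by the length of a step. It therefore depends on the differential structure of $\Psi$.

We use no subgradient estimate. Instead we bound the values of $\Psi$ along definable arcs, by a condition that does not involve $f$. For every definable $f$, and for $\lambda_k$ bounded away from zero, this condition improves the estimate $\sum_k\Psi(x^k,x^{k+1})<\infty$ that underlies [7] to

$$\sum_k\Psi(x^k,x^{k+1})^{1/p}<\infty,$$

provided the values are bounded below (Theorem 3.4). A bounded sequence then converges if $\Psi^{1/p}$ majorizes any continuous metric. The theorem covers the following two examples. They motivate [7], but in general they violate its hypotheses.

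EXAMPLE 1 (EM algorithm). Suppose that the hidden data take $N$ values. Let $P_j(x)\ge0$ be the joint density of the $j$th value and the observation under the parameter $x$. Put $L=\sum_jP_j$, let $X$ be the set of parameters with $L>0$, and put $q_j=P_j/L$. The EM algorithm is (1.2) with $\lambda_k=1$ and

$$f=-\log L,\qquad \Psi(x,y)=\sum_j q_j(x)\log\frac{q_j(x)}{q_j(y)}; \tag{1.3}$$

see [7, 8]. This $\Psi$ can vanish off the diagonal, and it can be infinite when some $q_j(y)$ is zero.

Accumulation points are studied in [8, 20, 22]. Convergence of the iterates is known under convexity [10], under isolation or uniqueness hypotheses [21, 22], and for versions of EM that are analyzed as alternating Bregman projections [18]. Corollary 3.6 shows that $q(x^k)$ converges whenever the model is definable in $\mathbb R_{\rm an,exp}$ and $L(x^k)$ stays bounded. We know of no earlier result for nonconvex models that dispenses with compactness, identifiability and interiority together.

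EXAMPLE 2 ($\phi$-divergences and Bregman distances). On the orthant one may take $\Psi(x,y)=\sum_jx_j\phi(y_j/x_j)$, as in [14] for convex $f$. Corollary 3.7 treats definable nonconvex $f$ and allows limits on the boundary. Corollary 3.8 treats Bregman kernels that lack either strong convexity or a Lipschitz gradient. Its conclusions, and the Shannon entropy case of Corollary 3.7, may overlap with [6]. The main theorem requires no Bregman structure.

Two ideas in the proof are borrowed. Selecting a definable arc of worst points, one on each level set, is Kurdyka's device [15]. Relating proximal steps to distances between sublevel sets is due to Bolte, Daniilidis, Ley and Mazet [4]. Here the selection is applied to finite differences of a possibly infinite cost, and the worst step size is selected together with the worst point.

Section 2 states the assumptions and verifies them for divergences. Section 3 contains the convergence theorem, its applications and a converse. Section 4 treats the serious steps of a bundle implementation, and Section 5 gives the divergent example.

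We write $|\cdot|$ for the Euclidean norm. For locally Lipschitz $f$, $f^\circ(x;v)$ is the Clarke directional derivative and $\partial f(x)$ is the Clarke subdifferential [9]. A point $x$ is *stationary* if $0\in\partial f(x)$, that is, if $f^\circ(x;\cdot)\ge0$. We call $\Psi$ *flat* at $x$ if $\Psi(x,y)=o(|y-x|)$ as $y\to x$. Square roots of vectors and inequalities between vectors are taken componentwise.

"Definable" refers to a fixed o-minimal structure on the real field [13]. Examples are the semialgebraic sets, the globally subanalytic sets $\mathbb R_{\rm an}$, and the structure $\mathbb R_{\rm an,exp}$ obtained by adding the exponential. An *arc* in $X$ is a definable map $\gamma:(0,\epsilon)\to X$. Suprema, infima, limits and derivatives of definable functions are definable. We also use the following facts [12, 13, 16].

- **(O1)** A definable subset of $\mathbb R$ contains or misses some interval $(0,\epsilon)$. A definable real function on $(0,1)$ is $C^1$ and monotone on some interval $(0,\epsilon)$.
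- **(O2)** A definable family of nonempty sets has a definable selection.
- **(O3)** In a polynomially bounded structure, such as $\mathbb R_{\rm an}$, a definable real function either vanishes for small $t>0$ or is asymptotic to $ct^\alpha$ as $t\downarrow0$, with $c\ne0$.
- **(O4)** In $\mathbb R_{\rm an,exp}$, a definable real function is bounded for small $t>0$ by $\exp_J(1/t)$ for some $J$. Here $\exp_J$ is the $J$th iterate of $\exp$.

## 2. Generalized Proximal Point Algorithms.

We begin with the hypotheses on the data.

ASSUMPTIONS 1 (Objective function). The set $X$ and the function $f:X\to\mathbb R$ are definable.

DEFINITION 2.1. *A* gauge *on $X$ is a definable function $D:X\times X\to[0,+\infty]$ with the following property. For every arc $\gamma$ in $X$ and every positive definable function $\delta(t)=o(t)$, the function*

$$t\mapsto \frac{D\big(\gamma(t),\gamma(t-\delta(t))\big)}{\delta(t)} \tag{2.1}$$

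*is integrable on some interval $(0,\epsilon)$.*

The quotient (2.1) is a discrete speed, so the definition asks that arcs have finite length.

ASSUMPTIONS 2 (Regularization function).

(i) $\Psi$ maps $X\times X$ to $[0,+\infty]$, and $\Psi(x,x)=0$.

(ii) (Arc condition of order $p\ge1$) $\Psi\le D^p$ for some gauge $D$ on $X$.

Neither function is assumed continuous, and $\Psi$ need not be definable. For a sequence $(x^k)$ in $X$ we put $\Delta_k=f(x^k)-f(x^{k+1})$.

DEFINITION 2.2. *Let $\lambda_k>0$. We call $(x^k)$ a* generalized proximal sequence *if there is $m\in(0,1]$ such that, for all $k$,*

$$\Delta_k\ge\lambda_k\Psi(x^k,x^{k+1}), \tag{2.2}$$

$$\Delta_k\ge m\,[f(x^k)-f(z)-\lambda_k\Psi(x^k,z)]\quad\text{for all }z\in X. \tag{2.3}$$

The exact iteration (1.2) satisfies both conditions with $m=1$. They also hold if each step achieves a fraction $m$ of the best possible decrease of $f+\lambda_k\Psi(x^k,\cdot)$. Taking $z=x^k$ in (2.3) gives $\Delta_k\ge0$.

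Both conditions persist when $X$ is replaced by a subset containing the iterates. Thus the assumptions need only hold on

$$X_1=\{x\in X\mid f(x)\le f(x^1)\}.$$

The next two lemmas supply gauges.

LEMMA 2.3. *Sums and positive multiples of gauges are gauges. If $G:X\to\mathbb R^N$ is bounded and definable, then $|G(x)-G(z)|$ is a gauge.*

*Proof.* The first statement is immediate. Let $u$ be a component of $G\circ\gamma$. Near $0$, it is bounded, $C^1$ and monotone, so $|u'|$ is integrable. By (O1), $|u'|$ is also monotone near $0$. For small $t$ and $\delta\le t/2$, it follows that

$$|u(t)-u(t-\delta)|/\delta\le|u'(t)|+|u'(t/2)|. \qquad\square$$

Now let $\phi:(0,\infty)\to[0,\infty)$ be convex, with

$$a(r-1)^2\le\phi(r)\le b(r-1)^2\quad\text{for }r\in[1/2,2], \tag{2.4}$$

where $a>0$. For $u,v\in\mathbb R^N_+$ put $I_\phi(u,v)=\sum_ju_j\phi(v_j/u_j)$. Here $\phi(0)=\phi(0+)$, and a term with $u_j=0$ equals $v_j\lim_{r\to\infty}\phi(r)/r$, with $0\cdot\infty=0$.

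LEMMA 2.4. *Let $q:X\to\mathbb R^N_+$ be bounded and definable, and let $\Psi(x,y)=I_\phi(q(x),q(y))$. Then*

$$\Psi(x,y)\ge\frac a4\,\big|\sqrt{q(x)}-\sqrt{q(y)}\big|^2. \tag{2.5}$$

*Moreover, Assumptions 2 hold with $p=2$ in each of the following cases:*

*(a) the structure is polynomially bounded;*

*(b) the structure is $\mathbb R_{\rm an,exp}$, and $\phi(r)=O(\log^2r)$ as $r\downarrow0$.*

*Proof.* Convexity gives $\phi(r)\ge a(r-1)$ for $r\ge2$, and $\phi(r)\ge a/4$ for $r\le1/2$. Together with (2.4), this gives $\phi(r)\ge\frac a4(\sqrt r-1)^2$ for all $r$, which implies (2.5).

(a) Put $D(x,z)=\sqrt{6b}\,|\sqrt{q(x)}-\sqrt{q(z)}|$ if $q(x)/2\le q(z)\le2q(x)$, and $D(x,z)=+\infty$ otherwise. Since $(r-1)^2\le6(\sqrt r-1)^2$ for $r\le2$, we have $\Psi\le D^2$.

Let $\gamma$ and $\delta$ be as in Definition 2.1. By (O3), each $u=q_j\circ\gamma$ either vanishes near $0$ or satisfies $u(t-\delta(t))/u(t)\to1$. So the finite formula for $D$ applies in (2.1) for small $t$, and Lemma 2.3 gives integrability.

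(b) There is $C>0$ with $\phi(r)\le C^2\log^2r$ on $(0,2]$. If $q(x)$ and $q(z)$ have the same support and $q(z)\le2q(x)$, put

$$D(x,z)=C\sum_{j:\,q_j(x)>0}\sqrt{q_j(x)}\,\Big|\log\frac{q_j(z)}{q_j(x)}\Big|.$$

Otherwise put $D(x,z)=+\infty$. Then $D$ is definable and $\Psi\le D^2$.

Fix $\gamma$ and $\delta$, and let $u=q_j\circ\gamma$. Near $0$ there are three possibilities: $u$ vanishes, $u$ has a positive limit, or $u$ is positive and decreases to $0$ as $t\downarrow0$. In each case, for small $t$, we have $u(t-\delta(t))\le2u(t)$ and the two values vanish together. So the finite formula applies in (2.1).

In the first case the $j$th term is absent. In the second it is $O(|u(t)-u(t-\delta(t))|)$, and Lemma 2.3 applies.

In the third case put $\ell=-\log u$, which tends to $+\infty$ as $t\downarrow0$. Near $0$ the function $|\ell'|$ is monotone and unbounded, hence nonincreasing. The contribution of the $j$th term to (2.1) is therefore at most

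$$Ce^{-\ell(t)/2}\,|\ell'(t/2)|. \tag{2.6}$$

We claim that $\ell(t/2)\le e^{\ell(t)/4}$ for small $t$. If not, (O1) gives the reverse inequality on some interval $(0,t_0]$, on which we may assume $\ell\ge24$. The numbers $b_i=\ell(2^{-i}t_0)/8\ge3$ then satisfy $b_{i+1}\ge e^{2b_i}/8\ge e^{b_i}$. Thus $b_i\ge\exp_i(3)$. But (O4) gives $b_i\le\exp_J(2^i/t_0)$ for a fixed $J$, which is impossible for large $i$.

By the claim, (2.6) is at most $C|\ell'(t/2)|/\ell(t/2)^2$. This is integrable near $0$, because $1/\ell$ is bounded and monotone there. $\square$

## 3. Convergence.

We first settle the stationarity of limits, which does not depend on definability. We then prove that the limit exists.

### 3.1. Local analysis and optimality conditions.

LEMMA 3.1. *Let $X=\mathbb R^n$, let $f$ be locally Lipschitz, and let $\Psi\ge0$ be finite, continuous and zero on the diagonal. Suppose that (2.3) holds, and that $(x^k,\lambda_k)\to(x^*,\lambda^*)$ along a subsequence, with $\lambda^*<\infty$. Then $x^*$ minimizes $f+\lambda^*\Psi(x^*,\cdot)$. It is stationary for $f$ provided that*

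$$\liminf_{s\downarrow0}\frac{\lambda^*\Psi(x^*,x^*+sv)}{s}<|f^\circ(x^*;v)|\quad\text{whenever }f^\circ(x^*;v)<0. \tag{3.1}$$

*In particular, it is stationary if $\Psi$ is flat at $x^*$.*

*Proof.* The values $f(x^k)$ decrease to $f(x^*)$, so $\Delta_k\to0$. Passing to the limit in (2.3) gives $f(x^*)\le f(z)+\lambda^*\Psi(x^*,z)$ for all $z$. Taking $z=x^*+sv$ shows that the lower limit in (3.1) is at least $-f^\circ(x^*;v)$. Hence (3.1) excludes $f^\circ(x^*;v)<0$. $\square$

The domination hypothesis of [7], read for $v\ne0$, asks that $|f^\circ(x^*;v)|$ exceed the Clarke derivative of $\lambda^+\Psi(x^*,\cdot)$ at $x^*$ in every direction $v$, where $\lambda^+=\limsup\lambda_k$. This implies (3.1), so Lemma 3.1 contains [7, Theorem 3.6]. Domination fails at every stationary point of a $C^1$ objective, whereas flatness places no restriction on $f$.

### 3.2. Convergence analysis.

#### 3.2.1. Main results.

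The following lemma turns a property of individual arcs into a bound that is uniform on level sets.

LEMMA 3.2. *Let Assumptions 1 hold, let $D$ be a gauge, let $f^*\in\mathbb R$, and let $\tau(t)=o(t)$ be positive and definable. There are $\epsilon>0$ and a definable, nonincreasing, integrable function $M:(0,\epsilon)\to(0,\infty)$ with the following property. If $x\in X$, $t=f(x)-f^*\in(0,\epsilon)$ and $0<\delta\le\tau(t)$, then some $z\in X$ satisfies*

$$f(z)=f(x)-\delta,\qquad D(x,z)\le\delta M(t). \tag{3.2}$$

*Proof.* We may assume $f^*=0$. If $f(X)$ misses an interval $(0,\epsilon)$, there is nothing to prove. Otherwise, by (O1), it contains such an interval, on which we may also assume $\tau(t)<t$. For $t\in(0,\epsilon)$ put

$$B(t)=\sup_{\substack{f(x)=t\\0<\delta\le\tau(t)}}\ \inf_{f(z)=t-\delta}\frac{D(x,z)}{\delta}\in[0,+\infty],\qquad \tilde B(t)=\min\{B(t),1/t\}.$$

Both functions are definable. By (O2), there are definable maps $\gamma$ and $\delta$ such that $f(\gamma(t))=t$, $0<\delta(t)\le\tau(t)$ and

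$$\inf_{f(z)=t-\delta(t)}\frac{D(\gamma(t),z)}{\delta(t)}\ge\frac{\tilde B(t)}2.$$

The point $z=\gamma(t-\delta(t))$ is admissible in this infimum. So $\tilde B$ is at most twice the function (2.1), and it is integrable near $0$.

Since $1/t$ is not integrable, (O1) shows that $B(t)<1/t$ for all small $t$. After decreasing $\epsilon$, the function $B=\tilde B$ is finite, monotone and integrable on $(0,\epsilon]$. Take $M=B+1$ if $B$ is nonincreasing, and $M\equiv B(\epsilon)+1$ otherwise. As $M>B$, the definition of $B$ yields (3.2). $\square$

We next show that condition (2.3) alone makes the decreases summable to the power $1/p$.

LEMMA 3.3. *Let Assumptions 1 and 2 hold. Let $(x^k)$ satisfy (2.3) with $\lambda_k\ge\lambda>0$ and $f^*=\inf_kf(x^k)>-\infty$. Put $t_k=f(x^k)-f^*$. There is a nonincreasing integrable function $W$ on some interval $(0,\epsilon)$ such that*

$$(\Delta_k/\lambda_k)^{1/p}\le\Delta_kW(t_k)\le\int_{t_{k+1}}^{t_k}W(t)\,dt\quad\text{whenever }0<t_k<\epsilon. \tag{3.3}$$

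*Consequently $\sum_k(\Delta_k/\lambda_k)^{1/p}<\infty$. If the structure is polynomially bounded, one can take $W(t)=Ct^{\eta-1}$ with $0<\eta<1/p$.*

*Proof.* Fix an integer $r\ge p$ and put

$$\tau(t)=t^{1+1/r},\qquad \theta=(1+1/r)(1-1/p)<1,\qquad K=1+1/m.$$

Let $M$ and $\epsilon\le1$ be given by Lemma 3.2. Let $0<t_k<\epsilon$. We may assume $\Delta_k>0$.

Suppose first that $K\Delta_k\le\tau(t_k)$. Lemma 3.2 gives a point $z$ with $f(z)=f(x^k)-K\Delta_k$ and $D(x^k,z)\le K\Delta_kM(t_k)$. For this point, (2.3) reads

$$\lambda_k\Psi(x^k,z)\ge(K-1/m)\Delta_k=\Delta_k.$$

Therefore $(\Delta_k/\lambda_k)^{1/p}\le D(x^k,z)\le K\Delta_kM(t_k)$.

Suppose next that $K\Delta_k>\tau(t_k)$. Then

$$(\Delta_k/\lambda_k)^{1/p}\le\lambda^{-1/p}\Delta_k\,\big(\tau(t_k)/K\big)^{-(1-1/p)}\le K\lambda^{-1/p}\Delta_k\,t_k^{-\theta}.$$

So the first inequality of (3.3) holds with $W(t)=K(M(t)+\lambda^{-1/p}t^{-\theta})$. The second holds because $W$ is nonincreasing. Since $t_k\downarrow0$, and $\Delta_k=0$ when $t_k=0$, the series converges.

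In a polynomially bounded structure, (O3) and integrability give $M(t)\sim ct^\alpha$ with $\alpha>-1$. Hence $W(t)\le Ct^{\eta-1}$ for all sufficiently small $\eta>0$. $\square$

We can now state the convergence theorem.

THEOREM 3.4. *Let Assumptions 1 and 2 hold. Let $(x^k)$ be a generalized proximal sequence with $\lambda_k\ge\lambda>0$ and $f^*=\inf_kf(x^k)>-\infty$.*

*(i) We have $\sum_k\Psi(x^k,x^{k+1})^{1/p}<\infty$.*

*(ii) Suppose that $(x^k)$ is bounded and that*

$$\Psi(x,y)\ge c\,d(x,y)^p\quad\text{for }x,y\in X, \tag{3.4}$$

*where $c>0$ and $d$ is a continuous metric on the closure of $X$. Then $\sum_kd(x^k,x^{k+1})<\infty$, and $(x^k)$ converges.*

*(iii) Suppose that the structure is polynomially bounded, $p>1$, and $(\lambda_k)$ is bounded. Then there are $\beta>p-1$ and $\kappa>0$ such that*

$$f(x^k)-f^*=O(k^{-\beta}),\qquad\sum_{j\ge k}\Psi(x^j,x^{j+1})^{1/p}=O(k^{-\kappa}).$$

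*Proof.* (i) By (2.2), $\Psi(x^k,x^{k+1})\le\Delta_k/\lambda_k$. Apply Lemma 3.3.

(ii) By (i) and (3.4), the sequence has finite length for $d$, so it is Cauchy for $d$. Since $d$ is continuous, any two accumulation points are at distance zero and hence coincide. A bounded sequence with a single accumulation point converges.

(iii) If some $t_k$ is zero, all later terms vanish. Assume therefore that $t_k>0$ for all $k$, and let $k$ be large.

For small $\delta>0$, Lemma 3.2 and (2.3) give $\Delta_k\ge m(\delta-\lambda_k\delta^pM(t_k)^p)$. As $p>1$, it follows that $\Delta_k>0$. We may thus divide by $\Delta_k^{1/p}$ in (3.3). With $W(t)=Ct^{\eta-1}$ and $(\lambda_k)$ bounded, we obtain

$$\Delta_k\ge c'\,t_k^{1+1/\beta},\qquad\beta=\frac{p-1}{1-p\eta}>p-1,$$

for some $c'>0$. Convexity of $t^{-1/\beta}$ gives

$$t_{k+1}^{-1/\beta}-t_k^{-1/\beta}\ge\beta^{-1}\Delta_k\,t_k^{-1-1/\beta}\ge c'/\beta.$$

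Thus $t_k=O(k^{-\beta})$. By (2.2) and (3.3), the tail of the series is $O(t_k^\eta)$, so $\kappa=\beta\eta$ works. $\square$

In the setting of [7], the theorem takes the following form.

COROLLARY 3.5. *Let $f$ be definable, locally Lipschitz and inf-compact on $\mathbb R^n$. Let $\Psi\ge0$ be finite, continuous and zero on the diagonal, and let it satisfy Assumptions 2 and (3.4) on $X_1$. Then every generalized proximal sequence with $\lambda_k\ge\lambda>0$ converges to a point $x^*$. If $\lambda^*=\liminf\lambda_k$ is finite and (3.1) holds, for instance because $\Psi$ is flat at $x^*$, then $x^*$ is stationary.*

*Proof.* Apply Theorem 3.4 on the compact set $X_1$, and then Lemma 3.1. $\square$

By Lemma 2.3, the two conditions on $X_1$ hold whenever $c|x-y|^p\le\Psi(x,y)\le C|x-y|^p$ there. This includes the three regularizations tested in [7]. In the applications that follow, such a comparison generally fails.

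#### 3.2.2. Convergence for degenerate and singular regularizations.

COROLLARY 3.6. *In Example 1, let $X$ and $P_1,\dots,P_N$ be definable in $\mathbb R_{\rm an,exp}$. Let $(x^k)$ be a generalized proximal sequence with $\lambda_k\ge\lambda>0$, such as an EM sequence. Then either $L(x^k)\to\infty$, or*

$$\sum_k\big|\sqrt{q(x^{k+1})}-\sqrt{q(x^k)}\big|<\infty$$

*and $q(x^k)$ converges to a probability vector $q^*$.*

*Suppose moreover that the data are definable in $\mathbb R_{\rm an}$, and that $(L(x^k))$ and $(\lambda_k)$ are bounded. Then $\log L(x^k)$ converges at the rate $O(k^{-\beta})$ with $\beta>1$, and $|q(x^k)-q^*|=O(k^{-\kappa})$ with $\kappa>0$.*

*Proof.* Since $\sum_jq_j=1$, the regularization (1.3) equals $I_\phi(q(x),q(y))$ with $\phi(r)=r-1-\log r$. The sequence $L(x^k)$ is nondecreasing. If it is bounded, apply Lemma 2.4(b), Theorem 3.4(i) and (2.5).

For the rates, replace $X$ by its subset on which $L(x^1)\le L\le\sup_kL(x^k)$. The logarithm is definable in $\mathbb R_{\rm an}$ on compact subintervals of $(0,\infty)$, so $f$ is definable in $\mathbb R_{\rm an}$ on this subset. Apply Lemma 2.4(a) and Theorem 3.4(iii). $\square$

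Every statistic computed in the E-step is linear in $q(x^k)$, so it converges when the likelihood is bounded. This has the following consequences for well-defined EM sequences.

- For the Baum–Welch algorithm with finite state and output alphabets, the $P_j$ are polynomials and $L\le1$. All expected counts converge. So does each row of the transition and emission matrices whose total expected count has a positive limit, even if some entries tend to zero.
- For Gaussian mixtures, either the likelihood tends to infinity or all the weights converge. In the latter alternative of Corollary 3.6, the mean and covariance of each component of positive limiting weight converge too.

We make no claim about rows or components whose weight vanishes in the limit, or about stationarity of EM limits on the boundary.

COROLLARY 3.7. *Let $f$ be definable and locally Lipschitz on $\mathbb R^n$, and inf-compact on $X=\mathbb R^n_+$. Let $\Psi=I_\phi$, where $\phi$ is convex and satisfies (2.4), and assume case (a) or (b) of Lemma 2.4. If $\lambda_k\ge\lambda>0$, every sequence (1.2) has finite Euclidean length and converges to a point $x^*$.*

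*Suppose also that $x^1>0$, that $(\lambda_k)$ is bounded, and that $\phi$ is $C^1$ with $\phi'(r)\le c\log r$ for some $c>0$ and all $r>0$. Then some $g\in\partial f(x^*)$ satisfies $g\ge0$ and $\langle g,x^*\rangle=0$.*

The condition on $\phi'$ is a standard one from the convex theory [14]. It holds for $r\log r-r+1$, $r-1-\log r$ and $(\sqrt r-1)^2$.

*Proof.* Apply Lemma 2.4 with $q(x)=x$, and Theorem 3.4(i), on $X_1$. The sequence $(\sqrt{x^k})$ has finite length, and hence so does $(x^k)$.

Under the additional hypotheses $\phi'(0+)=-\infty$. Since $f$ is locally Lipschitz, a minimizer in (1.2) has no zero coordinate when $x^k>0$. So all iterates are positive, and optimality gives

$$g^k:=-\lambda_k\big(\phi'(x_j^{k+1}/x_j^k)\big)_j\in\partial f(x^{k+1}).$$

Let $g$ be an accumulation point of the averages $\sum_{k\le l}\lambda_k^{-1}g^k/\sum_{k\le l}\lambda_k^{-1}$. The denominators tend to infinity. Since $\partial f$ is upper semicontinuous with compact convex values, $g\in\partial f(x^*)$.

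If $x_j^*>0$, then $g_j^k\to0$, so $g_j=0$. For every $j$,

$$\sum_{k\le l}\lambda_k^{-1}g_j^k\ge-c\log(x_j^{l+1}/x_j^1).$$

The right side is bounded below, so $g_j\ge0$. $\square$

COROLLARY 3.8. *Let $f$ be definable, locally Lipschitz and inf-compact on $\mathbb R^n$. Let $\Psi(x,y)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, where $h$ is $C^1$ and strictly convex on $\mathbb R^n$. Assume that either*

*(a) $\nabla h$ is locally Lipschitz, or*

*(b) $h$ is definable and strongly convex on bounded sets.*

*If $\lambda_k\ge\lambda>0$, every generalized proximal sequence converges. Its limit is stationary if $\liminf\lambda_k<\infty$.*

*Proof.* The function $\Psi$ is continuous and flat. We check the remaining hypotheses of Corollary 3.5 with $p=2$.

(a) Let $X_1$ lie in the ball of radius $R$ about $0$. Let $A$ be a Lipschitz constant of $\nabla h$ on the ball of radius $3R$. Then $\Psi(x,y)\le\frac A2|x-y|^2$ on $X_1$, and Lemma 2.3 applies. For $x,y\in X_1$, the point $w=y-(\nabla h(y)-\nabla h(x))/A$ lies in the larger ball. The descent lemma gives

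$$0\le\Psi(x,w)\le\Psi(x,y)-\frac1{2A}|\nabla h(y)-\nabla h(x)|^2.$$

So (3.4) holds with $d(x,y)=|\nabla h(x)-\nabla h(y)|$. This is a metric, because $\nabla h$ is injective.

(b) Strong convexity gives (3.4) with the Euclidean metric. With $G(x)=(x,\nabla h(x))$, we have

$$\Psi(x,y)\le\langle\nabla h(y)-\nabla h(x),y-x\rangle\le|G(x)-G(y)|^2,$$

and Lemma 2.3 applies. $\square$

#### 3.2.3. Necessity of the arc condition.

Fix a rational $p>1$ and a definable $\Psi$. By (O1), the *speed*

$$\sigma_\gamma(t)=\lim_{\delta\downarrow0}\ \delta^{-1}\,\Psi\big(\gamma(t),\gamma(t-\delta)\big)^{1/p}\in[0,+\infty]$$

of an arc $\gamma$ exists. It is a definable function of $t$.

THEOREM 3.9. *Let the structure be polynomially bounded. Let $\Psi\ge0$ be definable and locally Lipschitz on $\mathbb R^n\times\mathbb R^n$, flat at every point, and zero exactly on the diagonal. Consider the following statements.*

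*(a) The arc condition of order $p$ holds on every bounded definable set.*

*(b) For every definable, Lipschitz, inf-compact $f$ on $\mathbb R^n$, every sequence (1.2) with $\lambda_k\equiv1$ satisfies $\sum_k\Psi(x^k,x^{k+1})^{1/p}<\infty$.*

*(c) The speed of every bounded arc is integrable near $0$.*

*Then (a) implies (b), and (b) implies (c). All three are equivalent if, on each bounded set, $\Psi^{1/p}$ lies between two positive multiples of a metric.*

*Proof.* Theorem 3.4 shows that (a) implies (b).

*(b) implies (c).* Suppose that the speed of a bounded arc $\gamma$ is not integrable near $0$. By (O1) and (O3), $\sigma_\gamma(t)\ge2c/t$ on some interval $(0,t_0]$, with $c>0$ and $t_0\le1$. After decreasing $t_0$, the arc is $C^1$ there, and one of its coordinates $u$ has nonvanishing derivative. Hence $\gamma$ extends to a continuous injection on $[0,t_0]$.

By (O2), there is a definable function $\delta_0(t)\in(0,t/2]$ such that

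$$\Psi(\gamma(t),\gamma(t-\delta))^{1/p}\ge c\,\delta/t\quad\text{for }0\le\delta\le\delta_0(t). \tag{3.5}$$

The function

$$\nu(t)=\min\{\Psi(\gamma(t),\gamma(s))\mid0\le s\le t-\delta_0(t)\}$$

is positive and definable. By (O3), we can choose a positive integer $N$ and decrease $t_0$ so that $t^N<\nu(t)$ and $Nt^{N-1}\le|u'(t)|$ on $(0,t_0]$.

Let $A\ge1$ be a Lipschitz constant of $\Psi$ for pairs of points within distance $1$ of the arc. Put

$$f(x)=\min_{0\le s\le t_0}\{s^N+A|x-\gamma(s)|\}.$$

This function is definable, Lipschitz and inf-compact. Since $|t^N-s^N|\le|u(t)-u(s)|$, we have $f(\gamma(t))=t^N$.

Let $x=\gamma(t)$, let $y$ minimize $f+\Psi(x,\cdot)$, and let $s$ attain the minimum that defines $f(y)$. As $f(y)\le f(x)\le1$, we have $|y-\gamma(s)|\le1$. Therefore

$$s^N+\Psi(x,\gamma(s))\le f(y)+\Psi(x,y),$$

so $\gamma(s)$ is also a minimizer. There is thus a sequence (1.2) of the form $x^k=\gamma(t_k)$, with $t_1=t_0$ and $(t_k)$ nonincreasing.

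Since $\Psi(x^k,x^{k+1})\le t_k^N<\nu(t_k)$, we have $t_k-t_{k+1}<\delta_0(t_k)$. In particular, $t_{k+1}>t_k/2>0$.

Suppose that $t_k\to\bar t>0$. By Lemma 3.1, $\gamma(\bar t)$ minimizes $f+\Psi(\gamma(\bar t),\cdot)$. But moving to $\gamma(\bar t-\delta)$ decreases $f$ by $N\bar t^{N-1}\delta+o(\delta)$, and costs only $o(\delta)$ by flatness. This is a contradiction, so $t_k\to0$.

It follows that $\sum_k(1-t_{k+1}/t_k)=\infty$. By (3.5), statement (b) fails.

*(c) implies (a) in the metric case.* Let $X$ be bounded and definable, with $c\,d\le\Psi^{1/p}\le C\,d$ on $X$. Let $\gamma$ be an arc in $X$. Near $0$, the arc is continuous and its speed is finite and monotone.

For small $t$, the function $s\mapsto d(\gamma(t),\gamma(t-s))$ is continuous on $[0,t/2]$. By the triangle inequality, its upper right Dini derivative is everywhere at most $(\sigma_\gamma(t)+\sigma_\gamma(t/2))/c$. Hence, for $\delta\le t/2$,

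$$\delta^{-1}\Psi(\gamma(t),\gamma(t-\delta))^{1/p}\le\frac Cc\big(\sigma_\gamma(t)+\sigma_\gamma(t/2)\big).$$

So $\Psi^{1/p}$ is itself a gauge. $\square$

## 4. Bundle implementations.

The bundle method of [7] builds a cutting plane model of $f+\lambda_k\Psi(x^k,\cdot)$ and stabilizes it by a quadratic term. We consider its serious steps under two additional requirements.

First, the model $F_k$ must satisfy $F_k\le f+\lambda_k\Psi(x^k,\cdot)$ on $X$. Cutting planes have this property when the sum is convex, even if $f$ is not. Second, we use the usual sufficient decrease test. The serious iterates then satisfy

$$x^{k+1}\in\operatorname{argmin}_{y\in X}\{F_k(y)+|y-x^k|^2\}, \tag{4.1}$$

$$f(x^{k+1})+\lambda_k\Psi(x^k,x^{k+1})\le f(x^k)-m\,v_k, \tag{4.2}$$

where $v_k=f(x^k)-F_k(x^{k+1})$ and $m\in(0,1)$. We do not analyze null steps. The stabilization makes the lower bound (3.4) unnecessary.

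THEOREM 4.1. *Let $\Psi$ satisfy Assumptions 2(i) on $X$. Suppose that $X_1$ is bounded, that $f$ is bounded below, and that Assumptions 1 and 2 hold on $X_1$ with $p=2$. If $0<\lambda_k\le\Lambda$, every infinite sequence of serious iterates as above has finite Euclidean length. Its limit is stationary if $X=\mathbb R^n$, $f$ is locally Lipschitz, and $\Psi$ is finite, continuous and flat.*

*Proof.* Put $\tilde\Psi(x,z)=\Lambda\Psi(x,z)+|z-x|^2$. By (4.1), for all $z\in X$,

$$v_k\ge|x^{k+1}-x^k|^2+f(x^k)-f(z)-\tilde\Psi(x^k,z).$$

By (4.2), $\Delta_k\ge mv_k$. Thus (2.3) holds for $\tilde\Psi$ with relaxation parameter $1$. Taking $z=x^k$ also gives $\Delta_k\ge m|x^{k+1}-x^k|^2$.

By Lemma 2.3, $\tilde\Psi$ satisfies the arc condition of order $2$ on $X_1$. Lemma 3.3 gives $\sum_k\sqrt{\Delta_k}<\infty$, so the length is finite. Stationarity follows from Lemma 3.1 applied to $\tilde\Psi$. $\square$

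## 5. A divergent example.

Definability and the standing assumptions of [7] do not by themselves imply convergence. The example below is similar in spirit to the nonconvergent horizontal gradient trajectories of [11]. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and put

$$f(w,s)=s^4+\max\{0,|w|-2\},$$

$$\Psi\big((w,s),(w',s')\big)=|w'-w|^4+(s'-s)^2\big(1+|w'-w-iw|^2\big).$$

The objective is convex, semialgebraic and inf-compact. The regularization is a polynomial of degree four that vanishes only on the diagonal.

PROPOSITION 5.1. *With $\lambda_k\equiv1$ and $x^1=(1,1)$, there is a sequence (1.2) whose accumulation points form a circle.*

*Proof.* We first run (1.2) with the objective $s^4$. Write $x^k=(w_k,s_k)$, $\delta_k=s_k-s_{k+1}$ and $u_k=w_{k+1}-w_k$. Minimizers exist by coercivity, and they satisfy

$$2s_{k+1}^3=\delta_k\big(1+|u_k-iw_k|^2\big),\qquad2|u_k|^2u_k+\delta_k^2(u_k-iw_k)=0.$$

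If $s_k>0$, the first equation forces $\delta_k>0$ and $s_{k+1}>0$. Hence $\sum_k\delta_k\le1$. The second equation gives $w_{k+1}=(1+ia_k)w_k$, where $a_k\in(0,1)$ and

$$2a_k^3|w_k|^2=\delta_k^2(1-a_k). \tag{5.1}$$

So $|w_k|$ increases from $1$, and $a_k^3\le\delta_k^2/2$. It follows that $a_k<0.8$ and $a_k^2\le\delta_k$. Consequently $|w_k|^2\le\prod_j(1+\delta_j)\le e$.

In particular, $f$ coincides with its minorant $s^4$ at every iterate. The sequence therefore satisfies (1.2) for $f$ as well.

The first optimality equation now gives $s_{k+1}^3/2\le\delta_k\le2s_{k+1}^3$, so $s_k\to0$. By (5.1),

$$a_k^3\ge\frac{\delta_k^2}{30}\ge\frac{\delta_k^3}{60\,s_{k+1}^3},\qquad\text{whence}\qquad a_k\ge\frac{\delta_k}{4s_{k+1}}\ge\frac14\log\frac{s_k}{s_{k+1}}.$$

The argument of $w_k$ thus increases by the amounts $\arctan a_k$, which tend to zero and have infinite sum. Since $|w_k|$ converges to a positive limit, the result follows. $\square$

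On bounded sets, this regularization satisfies $c|x-y|^4\le\Psi(x,y)\le C|x-y|^2$. It therefore satisfies the arc condition with $p=2$, and (3.4) with $p=4$. Neither hypothesis can be dropped from Theorem 3.4(ii), and it is not enough to satisfy them with different exponents.

## 6. Conclusion.

For definable objectives, the subsequential theorem of Chrétien and Hero becomes a convergence theorem once $\Psi^{1/p}$ satisfies the arc condition and majorizes a continuous metric. Flat regularizations need no domination hypothesis. The argument applies to Kullback regularizations and $\phi$-divergences up to the boundary of their domains, and to inexact steps. Among the regularizations of Theorem 3.9 that are comparable to a power of a metric, the arc condition is also necessary for finite length in that metric. It remains open which regularizations give convergence without finite length, and whether EM parameters attached to components of vanishing weight converge.
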